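# A Short Analysis of Graph-based Nearest Neighbor Search in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy routing over a similarity graph is a standard way to perform nearest neighbor search (NNS). Prokhorenkova et al. (2022) bounded its time and space complexity for a dense uniform dataset in a hyperbolic ball. Their proof takes seventeen lemmas, most of which concern volumes of caps and intersections of balls. In this paper, we derive the same theorem, with the same assumptions, thresholds, and complexity bounds, from three short lemmas. The only volume we compute is that of a ball. In high dimension, a random direction is almost orthogonal to a fixed one, so both the progress of the search and its last step follow from the Pythagorean theorem. One argument covers exact and approximate search.

## 1 Introduction

In nearest neighbor search, we preprocess a set $\mathcal D$ of $n$ points so that the point closest to a query $\mathbf q$ can be found without scanning all of $\mathcal D$. Graph-based methods link each point to nearby ones and walk along these links towards $\mathbf q$ (Malkov & Yashunin, 2018). Since the walk only compares distances, it also applies to hyperbolic embeddings.

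Prokhorenkova et al. (2022) analyzed this walk for uniform data in a ball of $\mathbb H^d$. By their main theorem, degrees of about $M^d$ suffice for exact search if $M>\sqrt2$, and for approximation factor $c$ if $M>\sqrt{4c^2/(3c^2-1)}$. They estimate intersections of Euclidean balls in four configurations and transfer the estimates to $\mathbb H^d$. Further arguments treat the boundary, the dependence between steps, and different distances from the query to its nearest neighbor.

We give a simpler proof based on three observations. First, we need not measure the set of improving neighbors, because it contains a third of a suitable ball. Second, the walk does not depend on the nearest neighbor until it sees that point. So we may delete the point, run the walk, and put the point back in a random direction from the query. Third, all constants can be read off one isosceles triangle, which does not depend on the distance to the nearest neighbor.

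The complete proof consists of Section 4.2 and Appendices A and B. Appendices C and D are supplements that cover variants of the setup.

## 2 Preliminaries

**Graph-based nearest neighbor search** Laarhoven (2018) studied random data on a sphere and divided the search into small steps followed by one jump to the nearest neighbor. Prokhorenkova & Shekhovtsov (2020) applied this scheme to dense spherical data and found the thresholds quoted above. We keep the scheme, and our conditions (4) are a form of their conditions for the two phases.

The closest recent work is by Lu (2026), who obtains sharp degree thresholds on the sphere for exact search from every starting node, in particular for $\sqrt{\log n}\ll d\ll\log n$. That upper bound combines estimates for intersections of caps, a count of false local minima, and a packing argument. Our proof of Theorem 1 needs none of these. Like Lu (2026) and Bhamidi et al. (2026), we establish progress at all nodes simultaneously, an idea familiar from geographic routing (Wan et al., 2006). Almost orthogonality and leaving out one point are also classical tools. Our contribution is to show that they suffice for the hyperbolic theorem, including its boundary effects and its approximate case.

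**Hyperbolic geometry** Let $\rho$ be the metric of the space $\mathbb H^d$ of curvature $-1$. We write $B(\mathbf z,\ell)$ and $S(\mathbf z,\ell)$ for closed balls and spheres, and use three textbook facts (Ratcliffe, 2019). Balls are convex. In polar coordinates, volume is the product of the uniform measure on directions and $\sinh^{d-1}u\,du$, so the volume of $B(\mathbf z,\ell)$ is proportional to
$$v_d(\ell):=\int_0^\ell \sinh^{d-1}u\,du .$$
Finally, if $\mathbf y$ and $\mathbf p$ lie at distances $\ell$ and $b$ from $\mathbf z$ and form an angle $\theta$ at $\mathbf z$, then
$$\cosh\rho(\mathbf y,\mathbf p)=\cosh b\cosh\ell-\sinh b\sinh\ell\cos\theta. \tag{1}$$

**Random directions** Let $\theta$ be the angle between a fixed direction and a uniformly random direction in $\mathbb R^d$. Then
$$\sqrt d\cos\theta\to\mathcal N(0,1)\quad\text{in distribution as } d\to\infty. \tag{2}$$
Indeed, $\cos\theta$ is distributed as $g_1/\|\mathbf g\|$ for a standard Gaussian vector $\mathbf g$, and $\|\mathbf g\|^2/d\to1$ in probability.

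**Nearest neighbor search in hyperbolic space** Other approaches include reductions to Euclidean NNS (Wu & Charikar, 2020) and locality sensitive hashing (Deng et al., 2026). We know of no proof of Theorem 1 other than the original one.

## 3 Setup and Notation

We work in the model of Prokhorenkova et al. (2022). The points of $\mathcal D=\{\mathbf x_1,\dots,\mathbf x_n\}$ are independent and uniform in $\mathcal B=B(\mathbf o,R)\subset\mathbb H^d$. Let $\mu$ be the hyperbolic volume, scaled so that $\mu(\mathcal B)=1$. The graph $G(M)$ joins two data points when their distance is at most $M\delta$, where
$$\delta:=\left(\frac{d\,v_d(R)}{n}\right)^{1/d}.$$
Throughout the paper, $n\to\infty$, $M>1$ is a constant, and
$$\log\log n\ll d\ll\log n,\qquad e^R\ll n^{1/(d-1)}d^{-1/2}. \tag{3}$$

The query is planted: it is drawn uniformly from $B(\mathbf x_1,r)$, and we condition on $\mathbf q\in\mathcal B$ and on $\mathbf x_1$ being its nearest neighbor. The joint density of $(\mathbf q,\mathcal D)$ is then constant on its support. Hence, given $\mathbf q$, the dataset is an independent uniform sample conditioned on
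$$\mathcal E:=\{\rho(\mathbf x_1,\mathbf q)\le r\ \text{ and }\ \rho(\mathbf x_1,\mathbf q)<\rho(\mathbf x_j,\mathbf q)\text{ for all }j\ge2\}.$$
We therefore fix any $\mathbf q\in\mathcal B$ and $r>0$, write $\mathsf P$ for the unconditioned law, and prove the guarantees under $\mathsf P(\cdot\mid\mathcal E)$. All estimates are uniform in $\mathbf q$ and $r$.

The search starts at a node whose index is chosen at random, independently of the data. It repeatedly moves to the neighbor closest to $\mathbf q$, provided that this reduces the distance to $\mathbf q$. Exact NNS succeeds if the walk ends at $\mathbf x_1$. In the approximate near neighbor problem $c,r$-ANN, the search succeeds and returns once it reaches a node within distance $cr$ of $\mathbf q$. Time is measured in distance computations, and space in bits of the adjacency lists.

## 4 Convergence and Complexity of Graph-based NNS

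### 4.1 Local Properties of Hyperbolic Space

We need two geometric facts, both proved in Appendix A. The first says that $\delta$ is small and that a ball of radius $a\delta$ inside $\mathcal B$ holds about $a^d$ data points on average.

**Lemma 1.** *We have $\delta\coth R=o(d^{-1/2})$. Consequently, $\delta\ll d^{-1/2}$, $R/\delta\gg\sqrt d$, and $n\,\mu(B(\mathbf z,a\delta))=(1+o(1))\,a^d$ uniformly in $0<a\le M$.*

The second describes a random point of a small sphere.

**Lemma 2.** *Let $\mathbf z\in\mathcal B$, $\rho(\mathbf z,\mathbf p)\le M\delta$, and $0<\ell\le M\delta$. Let $\mathbf y$ be uniform on $S(\mathbf z,\ell)$. Then, uniformly in $\mathbf z,\mathbf p,\ell$:*

1. *with probability at least $1/2-o(1)$, we have $\mathbf y\in\mathcal B$;*
2. *with probability $1-o(1)$, we have $\rho(\mathbf y,\mathbf p)^2=\rho(\mathbf z,\mathbf p)^2+\ell^2+o(\delta^2)$.*

### 4.2 The Choice of Parameters

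Let us first explain the idea, taking $\delta$ as the unit of length. From a node at distance $s$ from $\mathbf q$, go a distance $t$ towards $\mathbf q$, and then a distance $a$ in a random direction. If $a>1$, many data points can be reached in this way. By Lemma 2, they typically lie at distance $\sqrt{t^2+a^2}$ from the node and $\sqrt{(s-t)^2+a^2}$ from $\mathbf q$. We want these values to be below $M$ and $s$, respectively.

Once the walk is within distance $s$ of $\mathbf q$, it has a valid answer unless $\mathbf x_1$ is within distance $s/c$ of $\mathbf q$. In that case, $\mathbf x_1$ is typically within about $\sqrt{s^2+(s/c)^2}$ of the current node, and we want this to be below $M$.

Formally, let $c\ge1$ and $M>M_c:=\sqrt{4c^2/(3c^2-1)}$. Choose constants $m\in(M_c,M)$ and $a\in(1,m/M_c)$, and set
$$s:=\frac{m}{\sqrt{1+c^{-2}}},\qquad t:=\frac{m^2}{2s}.$$
Then $0<t\le s<M$, $a<M$, and
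$$s^2-(s-t)^2=m^2-t^2=m^2\cdot\frac{3-c^{-2}}{4}=\frac{m^2}{M_c^2}>a^2 .$$
This common value is the squared altitude onto a leg of the triangle with sides $s,s,m$. It follows that for some constant $\varepsilon\in(0,s)$,
$$t^2+a^2<M^2,\qquad (s-t)^2+a^2<(s-\varepsilon)^2,\qquad s^2+(s/c)^2<M^2. \tag{4}$$

### 4.3 Main Results

**Theorem 1** (Prokhorenkova et al., 2022, Theorem 1)**.** *Assume (3). If $M>\sqrt2$, then the search on $G(M)$ finds the exact nearest neighbor with probability $1-o(1)$. If $c>1$ is a constant and $M>\sqrt{4c^2/(3c^2-1)}$, then for any $r$ it solves $c,r$-ANN with probability $1-o(1)$. In both cases, with probability $1-o(1)$, it uses*
$$\text{time }\ O\!\left(M^d\, n^{1/d}\,R\,v_d(R)^{-1/d}\right)\qquad\text{and space }\ O\!\left(M^d\,n\log n\right).$$

The proof is in Appendix B. Since $M_1=\sqrt2$, exact search is the case $c=1$. The table shows what replaces each part of the original argument.

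| Prokhorenkova et al. (2022) | This paper |
|---|---|
| Caps, intersections, and transfer to $\mathbb H^d$ (Lemmas 2–12, 14) | Lemma 1 and Lemma 2, part 2 |
| Boundary effect (Lemma 15) | Lemma 2, part 1 |
| Dependence of steps, degrees, and edge count (Lemmas 13, 16–18) | One union bound and the deletion of $\mathbf x_1$ |
| Case analysis in $r$ (Appendix B) | Conditions (4) |

A distance computation takes $O(d)$ arithmetic operations. This factor appears in Lemma 17 of the original paper but not in its final bound. To obtain the displayed bound in arithmetic operations, build the graph with any constant $M'\in(M_c,M)$, since $d\,(M')^d=O(M^d)$.

One may also let the approximate search continue after it has found a valid answer. This only improves the answer, but the extra moves can be very short, and the original step count (Lemma 12 there) does not cover them. Appendix C does.

**Proposition 1.** *Theorem 1 remains true if the approximate search continues until no neighbor is closer to $\mathbf q$.*

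## 5 Conclusion

The guarantees for greedy search in a dense hyperbolic dataset follow from the law of cosines, the behavior of one random angle, and a union bound. The restriction on $R$ enters only through Lemma 1. For larger radii, much less than half of a small sphere near the boundary may lie in $\mathcal B$. Handling this is a natural next step.

## A Auxiliary Geometrical Results

*Proof of Lemma 1.* The derivative of $\sinh^d u/\cosh u$ is $(d-\tanh^2u)\sinh^{d-1}u\ge\frac d2\sinh^{d-1}u$. Hence $d\,v_d(R)\le2\sinh^dR/\cosh R$, and
$$\left(\sqrt d\,\delta\coth R\right)^d\le\frac{2d^{d/2}\cosh^{d-1}R}{n}\le2\sqrt d\left(\frac{\sqrt d\,e^R}{n^{1/(d-1)}}\right)^{d-1}.$$
The last fraction tends to zero by (3), so taking $d$-th roots gives the first claim. The next two follow from $\coth R\ge\max(1,1/R)$. Finally, $u\le\sinh u\le ue^{u^2}$ gives
$$n\,\mu(B(\mathbf z,a\delta))=\frac{d\,v_d(a\delta)}{\delta^d}=a^d e^{O(d\delta^2)}=(1+o(1))\,a^d.\qquad\square$$

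*Proof of Lemma 2.* If $\mathbf o$ or $\mathbf p$ coincides with $\mathbf z$, we measure the corresponding angle from any fixed direction.

1. Let $\theta$ be the angle at $\mathbf z$ between $\mathbf y$ and $\mathbf o$, and put $f(b):=\cosh b\cosh\ell-\sinh b\sinh\ell\cos\theta$. Since $f''=f>0$, the function $f$ is convex, and (1) gives
$$\cosh\rho(\mathbf y,\mathbf o)=f(\rho(\mathbf z,\mathbf o))\le\max\{f(0),f(R)\}.$$
We have $f(0)=\cosh\ell\le\cosh R$, as $\delta\ll R$. The inequality $f(R)\le\cosh R$ is equivalent to $\cos\theta\ge\tanh(\ell/2)\coth R$. This threshold is $o(d^{-1/2})$ by Lemma 1, so by (2) it is met with probability $1/2-o(1)$.

2. Let $\theta$ be the angle at $\mathbf z$ between $\mathbf y$ and $\mathbf p$, and let $b=\rho(\mathbf z,\mathbf p)$. All three distances in (1) are $O(\delta)$, so Taylor expansion gives
$$\rho(\mathbf y,\mathbf p)^2=b^2+\ell^2-2b\ell\cos\theta+O(\delta^4). \tag{5}$$
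By (2), $|\cos\theta|\le d^{-1/4}$ with probability $1-o(1)$. $\square$

## B Proof of Theorem 1

Take $c=1$ for exact search, and choose $a,s,t,\varepsilon$ as in Section 4.2. Let $\mathcal D':=\{\mathbf x_2,\dots,\mathbf x_n\}$, and assume that $n$ is large.

### B.1 Progress and Degrees

**Lemma 3.** *Conditionally on $\mathcal E$, the following statements hold with probability $1-o(1)$:*

1. *each $\mathbf x\in\mathcal D'$ with $\rho(\mathbf x,\mathbf q)>s\delta$ has a neighbor $\mathbf y\in\mathcal D'$ with $\rho(\mathbf y,\mathbf q)\le\rho(\mathbf x,\mathbf q)-\varepsilon\delta$;*
2. *each $\mathbf x\in\mathcal D$ has at most $4M^d$ neighbors in $\mathcal D'$.*

*Proof.* We first work under $\mathsf P$, fixing the positions of $\mathbf x_1$ and of the node $\mathbf x$.

For statement 1, take the points $\mathbf z$ and $\mathbf p$ on the segment from $\mathbf x$ to $\mathbf q$ at distances $t\delta$ and $s\delta$ from $\mathbf x$. By convexity, $\mathbf z\in\mathcal B$. Since $\rho(\mathbf p,\mathbf q)=\rho(\mathbf x,\mathbf q)-s\delta$, any point of $\mathcal D'$ in
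$$T:=\mathcal B\cap B(\mathbf x,M\delta)\cap B(\mathbf p,(s-\varepsilon)\delta)$$
can serve as $\mathbf y$. Apply part 1 of Lemma 2 at $\mathbf z$, and apply part 2 to both $\mathbf x$ and $\mathbf p$. By the first two inequalities in (4), $T$ contains at least a third of every sphere $S(\mathbf z,\ell)$ with $0<\ell\le a\delta$. Thus $\mu(T)\ge\mu(B(\mathbf z,a\delta))/3$. By Lemma 1, the other $n-2$ points of $\mathcal D'$ all miss $T$ with probability at most $e^{-a^d/4}$.

For statement 2, the number $X$ of neighbors of $\mathbf x$ in $\mathcal D'$ is binomial with mean at most $2M^d$. Therefore,
$$\mathsf P(X>4M^d)\le2^{-4M^d}\,\mathbb E\,2^X\le(e^2/16)^{M^d}\le2^{-M^d}.$$

Let $\mathcal F$ be the event that either statement fails. Since $d\gg\log\log n$, both $a^d$ and $M^d$ grow faster than $\log n$. The union bound over $\mathbf x$ thus gives $\mathsf P(\mathcal F\mid\mathbf x_1)=o(1/n)$, uniformly in $\mathbf x_1$.

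Now put $\pi_r:=\mathsf P(\rho(\mathbf x_1,\mathbf q)\le r)$. Then $\mathsf P(\mathcal F\cap\mathcal E)=o(\pi_r/n)$, while by symmetry
$$\mathsf P(\mathcal E)=\frac1n\,\mathsf P\Big(\min_j\rho(\mathbf x_j,\mathbf q)\le r\Big)\ge\frac{\pi_r}{n}.\qquad\square$$

### B.2 Analysis of Convergence

If the search starts at $\mathbf x_1$, it succeeds without moving. Otherwise, consider the *auxiliary walk*: the greedy walk from the same starting node in the graph with $\mathbf x_1$ deleted. Let $\mathbf w$ be its first node in $B(\mathbf q,s\delta)$, and set $\mathbf w:=\mathbf q$ if there is none.

Let $\ell:=\rho(\mathbf x_1,\mathbf q)$. Both $\mathbf w$ and $\mathcal E$ are determined by $\mathcal D'$, $\ell$, and the starting index. Given these, $\mathbf x_1$ is uniform on $S(\mathbf q,\ell)\cap\mathcal B$. Suppose that $\ell\le s\delta/c$. By part 1 of Lemma 2, this set is at least a third of $S(\mathbf q,\ell)$. By part 2 and the last inequality in (4), only a $o(1)$ fraction of $S(\mathbf q,\ell)$ is farther than $M\delta$ from $\mathbf w$. Hence, conditionally on $\mathcal E$, with probability $1-o(1)$,
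$$\ell>s\delta/c\qquad\text{or}\qquad\rho(\mathbf x_1,\mathbf w)\le M\delta. \tag{6}$$

Assume (6) and both statements of Lemma 3. The auxiliary walk starts within $2R$ of $\mathbf q$ and gains at least $\varepsilon\delta$ per move until it enters $B(\mathbf q,s\delta)$. So $\mathbf w$ is a data point, reached after at most $2R/(\varepsilon\delta)$ moves.

Unless it has already returned a valid answer, the actual search follows the auxiliary walk until it visits a neighbor of $\mathbf x_1$. It then moves to $\mathbf x_1$ and stops. The only remaining possibility is that it reaches $\mathbf w$ and that $\mathbf w$ is not adjacent to $\mathbf x_1$. In this case, (6) gives
$$\rho(\mathbf w,\mathbf q)\le s\delta<c\ell\le cr .$$
For $c=1$, this is impossible, since $\mathbf x_1$ is the nearest neighbor. For $c>1$, it shows that $\mathbf w$ is a valid answer.

### B.3 Time and Space Complexity

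The search visits at most $2R/(\varepsilon\delta)+2=O(R/\delta)$ nodes, and all degrees are at most $4M^d+1$. Since $1/\delta\le n^{1/d}v_d(R)^{-1/d}$, the time bound follows. The adjacency lists hold $O(M^dn)$ indices of $O(\log n)$ bits each. This completes the proof of Theorem 1. $\square$

## C Continuing to a Local Optimum

*Proof of Proposition 1.* The case $c=1$ covers $M>\sqrt2$, so assume $2/\sqrt3<M\le\sqrt2$. Run the auxiliary walk to its end. The actual search makes at most one more move than this walk. By Appendix B, it suffices to show that, with probability $1-o(1)$, the auxiliary walk visits $O(R/\delta)$ nodes in $B(\mathbf q,M\delta)$.

We may prove this under $\mathsf P$. Indeed, $\mathsf P(\mathcal E\mid\mathcal D')=\min(\pi_r,U)$, where $U$ is the minimum of $n-1$ independent uniform variables on $[0,1]$, so $\mathbb EU^2\le2/n^2$. Also, $\mathsf P(\mathcal E)=(1-(1-\pi_r)^n)/n\ge\frac12\min(\pi_r,1/n)$. By Cauchy–Schwarz, $\mathsf P(\mathcal F\mid\mathcal E)\le3\sqrt{\mathsf P(\mathcal F)}$ for every event $\mathcal F$ determined by $\mathcal D'$ and the starting index.

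Put $\eta:=d^{-1/2}$, $t_0:=\sqrt{M^2-1}$, and $s_0:=M^2/(2t_0)$. Then $0<t_0\le1\le s_0<M$ and $(s_0-t_0)^2+1=s_0^2$. For a large constant $K$, split $B(\mathbf q,M\delta)$ into three zones at the radii $u_1:=(s_0-\eta)\delta$ and $u_2:=(s_0+K^2\eta)\delta$. Recall that $R/\delta\gg\sqrt d$.

**Outer zone** Repeat the estimate of $\mu(T)$ from Lemma 3 with $a=1+\eta$, $t=t_0-K\eta$, $s=s_0+K^2\eta$, and $\varepsilon=\eta$. Up to $O(\eta^2)$, the first two inequalities in (4) now hold with margins
$$2(t_0K-1)\eta\qquad\text{and}\qquad2\left(t_0K^2-(s_0-t_0)K-s_0-1\right)\eta .$$
For large $K$, both exceed $50\eta$. With probability at least $0.99$ we have $|\cos\theta|\le10\eta$, and then the last two terms of (5) total at most $41\eta\delta^2$. So $T$ still contains a third of each sphere.

Hence the expected number of nodes in this zone that cannot gain $\eta\delta$ is at most $2M^d\exp(-(1+\eta)^d/4)=o(1)$. With probability $1-o(1)$, the walk visits $O(\sqrt d)$ nodes here.

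**Middle zone** Fix $0<u'<u\le M\delta$. Let $H_j$ be the event that $\mathbf x_j$ is the first visited node in $B(\mathbf q,u)$. Let $H_j^*\subset H_j$ also require that $\rho(\mathbf x_j,\mathbf q)>u'$ and that the walk arrives at $\mathbf x_j$ from a node $\mathbf x\in B(\mathbf q,M\delta)$.

Suppose that $H_j^*$ holds, and slide $\mathbf x_j$ along the segment towards $\mathbf q$. By convexity, it stays in $\mathcal B\cap B(\mathbf x,M\delta)$. The walk is unchanged until it first sees $\mathbf x_j$, which happens at $\mathbf x$ or earlier, and it then moves to $\mathbf x_j$. So $H_j$ still holds. Fixing the other points and the direction from $\mathbf q$ to $\mathbf x_j$, and integrating over the radius, we get
$$\mathsf P(H_j^*)\le\left(\frac{v_d(u)}{v_d(u')}-1\right)\mathsf P(H_j).$$
The events $H_j$ are disjoint, so $\mathsf P(\bigcup_jH_j^*)\le v_d(u)/v_d(u')-1$.

Put $L:=\ln(v_d(u_2)/v_d(u_1))$, which is $O(\sqrt d)$ by Lemma 1. Cut the zone into $J$ shells $(u',u]$ with $v_d(u)/v_d(u')=e^{L/J}$. For each visited shell, some $H_j^*$ occurs, unless that shell contains the first visited node of $B(\mathbf q,M\delta)$. So the expected number of visited shells is at most $1+J(e^{L/J}-1)$. Letting $J\to\infty$, Fatou's lemma bounds the expected number of visited nodes in this zone by $1+L$. By Markov's inequality, their number is at most $R/\delta$ with probability $1-o(1)$.

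**Inner zone** Let $\mathbf x\in B(\mathbf q,u_1)$, and let $\mathbf y$ be a neighbor of $\mathbf x$ closer to $\mathbf q$. Put $\lambda:=t_0/s_0$, and take $\mathbf z$ on the segment from $\mathbf x$ to $\mathbf q$ with $\rho(\mathbf x,\mathbf z)=\lambda\rho(\mathbf x,\mathbf q)$. Since $\mathbb H^d$ is a CAT(0) space (Bridson & Haefliger, 1999),
$$\rho(\mathbf y,\mathbf z)^2\le(1-\lambda)\rho(\mathbf y,\mathbf x)^2+\lambda\rho(\mathbf y,\mathbf q)^2-\lambda(1-\lambda)\rho(\mathbf x,\mathbf q)^2 .$$
The right side is at most $(1-\lambda)M^2\delta^2+\lambda^2u_1^2\le(1-\lambda^2\eta)\delta^2$, because $(1-\lambda)M^2+\lambda^2s_0^2=1$. So $\mathbf y$ lies in a ball determined by $\mathbf x$, of measure at most $2e^{-\lambda^2\sqrt d/2}/n$.

The expected number of improving paths with $h$ edges in this zone is therefore at most $2M^d(2e^{-\lambda^2\sqrt d/2})^h$. For $h=\lceil2\sqrt d/\lambda^2\rceil$, this is $o(1)$, since $M<e$. Thus, with probability $1-o(1)$, the walk visits $O(\sqrt d)$ nodes here. $\square$

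## D $k$-NN Graphs and Other Planted Queries

**$k$-NN graphs** Appendix B also proves Theorem 1 for the directed $k$-NN graph with $k=\lfloor M^d\rfloor$, which is Theorem 3 of Prokhorenkova et al. (2022). Apply Lemma 3 with some $M'\in(M_c,M)$. Since $4(M')^d+1\le k$, the $k$-NN graphs of $\mathcal D$ and $\mathcal D'$ contain all edges of $G(M')$ between their nodes. A neighbor list that omits $\mathbf x_1$ is the same in both graphs. So Sections B.2 and B.3 apply, with the auxiliary walk running on the $k$-NN graph of $\mathcal D'$.

**Planting without conditioning the dataset** One could instead sample $\mathcal D$ first and then draw $\mathbf q$ uniformly from the set $C\subset\mathcal B$ of queries for which $\mathcal E$ holds. Our results cover this reading too. Let $C'\subset C$ be the set of queries for which the conclusion fails, and put
$$\gamma:=\mathbb E\,\mu(C)\le\min\{1/n,\ \mu(B(\mathbf x_1,r))\}.$$
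Our estimates are uniform in $\mathbf q$, so $\mathbb E\,\mu(C')=o(\gamma)$.

Fix $\beta\in(0,1)$, and let $A$ be the ball around $\mathbf x_1$ of measure $\beta\gamma$. Its radius is at most $\min(r,\delta)$. Given $\mathbf x_1$, each point of $A\cap\mathcal B$ lies outside $C$ with probability at most $n\mu(A)\le\beta$. By Markov's inequality and Lemma 2, with probability at least $1-2\beta$ we have $\mu(C)\ge\mu(A\cap\mathcal B)/2\ge\beta\gamma/6$. The failure probability is therefore $\mathbb E[\mu(C')/\mu(C)]\le2\beta+o(1)$, and $\beta$ is arbitrary.
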